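\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gram}{\operatorname{Gram}}
\newcommand{\im}{\operatorname{Im}}

\title{Packing Dvoretzky--Rogers Bases\\
in Unit Decompositions of the Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decomposition of the identity of $\R^n$ by $m\sim\alpha n$ unit vectors,
$\alpha>1$, contains a basis with Gram determinant at least
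$(f_\alpha-o(1))^n$, where $f_\alpha=(1-1/\alpha)^{\alpha-1}$. Zhang showed
that this rate is optimal. We prove that, for equal weights, $k$ pairwise
disjoint bases attain it simultaneously whenever $m-kn\to\infty$. For
non-integer $\alpha$ this gives $\lfloor\alpha\rfloor$ bases, as many as
can fit. For equal weights and $m=kn$, we obtain a partition into $k$ such
bases if $k=2$ or the decomposition is transitive, and otherwise up to the
exchange of one vector per basis. For arbitrary weights at most
$(1-\eps)/k$, with $\eps>0$ fixed, there are $k$ disjoint bases with the
classical rate $e^{-1}$, uniformly in $k$.
\end{abstract}

\section{Introduction}\label{sec:introduction}

The Dvoretzky--Rogers lemma \cite{DR} concerns \emph{unit decompositions
of the identity}, that is, labelled families
\begin{equation}\label{eq:decomposition}
 u_1,\ldots,u_m\in\mathbb S^{n-1},\qquad
 \lambda_1,\ldots,\lambda_m\ge0,\qquad
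 \sum_{i=1}^m\lambda_iu_iu_i^\top=I_n.
\end{equation}
Call an $n$-element subset $B$ of $[m]=\{1,\ldots,m\}$ a \emph{selection},
and write $c_B=\det\Gram(u_i:i\in B)$. The selected vectors and the origin
span a simplex of volume $\sqrt{c_B}/n!$. The lemma provides a selection
with $c_B\ge n!/n^n$, and Pe{\l}czy\'nski and Szarek \cite{PS} raised this
bound to
\[
 L_{m,n}=\Bigl(\frac mn\Bigr)^n\binom mn^{-1};
\]
see also \cite{FNZ,GMS}. When $m/n\to\alpha>1$,
\[
 L_{m,n}^{1/n}\longrightarrow
 f_\alpha:=\Bigl(1-\frac1\alpha\Bigr)^{\alpha-1}.
\]
Zhang \cite[Theorem~1.1]{Zhang} recently used Haar frames to show that no
larger exponential rate can be guaranteed.

These results keep $n$ vectors and discard the others, although there is
room for $\lfloor m/n\rfloor$ disjoint selections. Suppose that all weights
equal $n/m$, so that the vectors form a unit-norm tight frame. Bodmann,
Casazza, Paulsen and Speegle \cite{BCPS} showed, by the Rado--Horn theorem,
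that the frame then contains $\lfloor m/n\rfloor$ disjoint bases. That
statement is qualitative, and it suggests the following question.
\begin{center}
\begin{minipage}{0.88\linewidth}
\centering\itshape
How many pairwise disjoint selections can attain the optimal determinant
rate at the same time?
\end{minipage}
\end{center}
Removing a best selection and repeating does not work. Among the six edge
directions of a regular tetrahedron, the three at one vertex have maximal
Gram determinant, and the remaining three are coplanar.

A \emph{$k$-packing} is a tuple $(B_1,\ldots,B_k)$ of pairwise disjoint
selections. For $m\ge kn$, define
\[
 \cD_k(m,n)=\inf_u\ \max_{(B_1,\ldots,B_k)}\ \min_{1\le j\le k}c_{B_j},
\]
where $u$ ranges over equal-weight decompositions and the maximum is over
$k$-packings. Our main result says that disjointness costs nothing at the
exponential scale, as soon as the number of unused labels diverges.

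\begin{theorem}\label{thm:main}
Fix an integer $k\ge2$ and a real number $\alpha\ge k$. If
$m_n/n\to\alpha$ and $m_n-kn\to\infty$, then
\[
 \cD_k(m_n,n)^{1/n}\longrightarrow f_\alpha.
\]
For $k=2$, the condition $m_n-kn\to\infty$ may be replaced by $m_n\ge2n$.
\end{theorem}

Thus, if $\alpha$ is not an integer, the answer to the question is
$\lfloor\alpha\rfloor$. The lower bound comes from an estimate valid in
every dimension and for unequal weights. Put
\[
 F=\prod_{i=1}^m(1-\lambda_i)^{1-\lambda_i}.
\]
Since $\sum_i\lambda_i=n$ and $(1-t)\log(1-t)\ge-t$, we always have
$F\ge e^{-n}$. For equal weights, $F=f_{m/n}^{\,n}$.

\begin{theorem}\label{thm:finite}
Let $k\ge2$ and $0\le\eps<1$, and suppose that the weights in
\eqref{eq:decomposition} satisfy $\lambda_i\le(1-\eps)/k$ for all $i$. Put
$\theta=F/(3k^2n^2)$.
\begin{enumerate}
\item[(i)] There is a $k$-packing with $\prod_jc_{B_j}\ge\theta^k$ in which
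every $B_j$ shares at least $n-1$ labels with a selection of Gram
determinant at least $\theta$.
\item[(ii)] If $\eps>0$, there is a $k$-packing in which every $B_j$
satisfies
\[
 c_{B_j}\ge\frac{F}{(3m^2)^{k+2}}
 \exp\Bigl(-\frac{7+16\log^2(1+2\eps m)}{\eps}\Bigr).
\]
\end{enumerate}
\end{theorem}

Part (i) needs no unused labels. It splits every unit-norm tight frame of
$kn$ vectors into $k$ bases, each containing $n-1$ vectors of Gram
determinant at least $f_k^{\,n}/(3k^2n^2)$. In two cases the exceptional
vector can be avoided. Call a decomposition \emph{transitive} if some
transitive group of permutations of $[m]$ preserves the function
$B\mapsto c_B$. Tight frames that are orbits of finite orthogonal groups
are examples.

\begin{proposition}\label{prop:exact}
Consider an equal-weight decomposition with $m\ge kn$ and $k\ge2$. If
$k=2$, or if the decomposition is transitive, then some $k$-packing
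satisfies $c_{B_j}\ge f_{m/n}^{\,n}/k$ for every $j$.
\end{proposition}

We do not know whether Theorem~\ref{thm:main} remains true when $k\ge3$
and $m_n-kn$ is nonnegative and bounded. In that range our results are
Theorem~\ref{thm:finite} and Proposition~\ref{prop:exact}.

The original Dvoretzky--Rogers rate has a packing version with no
restriction on the size of $k$ or $m$.

\begin{corollary}\label{cor:all}
Fix $0<\eps<1$ and $0<b<e^{-1}$. For all $n\ge n_0(\eps,b)$ and all
$k\ge1$, every decomposition \eqref{eq:decomposition} with
$\max_i\lambda_i\le(1-\eps)/k$ has a $k$-packing with $c_{B_j}\ge b^n$ for
every $j$. The assertion is false for $b>e^{-1}$.
\end{corollary}

The closest earlier work falls into three groups. First, $f_k$ is the
constant in Schrijver's bound for perfect matchings in $k$-regular
bipartite graphs \cite{Schrijver}, and in Gurvits's extension of that bound
to stable polynomials \cite{Gurvits}. This coincidence is our starting
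point. Gurvits's method, as developed in \cite{AO,GL}, bounds the
\emph{product} of the $k$ determinants. On its own, that gives only the
rate $f_\alpha^{\,k}$ for an individual basis. Second, the equitability
theorems for matroids \cite{ALRV,OS,BLRT} balance an additive weight among
disjoint bases, up to one element. In particular, Oki and Schwarcz
\cite{OS} use Grassmann--Pl\"ucker identities for this purpose, as we do.
For $\log c_B$, however, the total depends on the packing, and one exchange
can have an arbitrarily large effect. Third, the theorem of Marcus,
Spielman and Srivastava \cite{MSS} splits a tight frame into nearly tight
pieces, but it does so when each piece has many more than $n$ vectors.

Our proof has three steps. Section~\ref{sec:average} bounds the mean
product of the determinants in a random colouring of the labels.
Section~\ref{sec:balance} shows that a substantial part of this mean comes
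from packings in which every basis is within one exchange of a large
determinant. Section~\ref{sec:exchange} uses the unused labels to bound the
cost of that exchange. The theorems are assembled in
Section~\ref{sec:proof}, and Corollary~\ref{cor:all} is derived in
Section~\ref{sec:all}.

\section{An averaged lower bound}\label{sec:average}

In Sections~\ref{sec:average}--\ref{sec:exchange} we assume that $k\ge2$
and $0<\lambda_i\le1/k$ for all $i$. Put
\[
 x_i=\sqrt{\lambda_i}\,u_i,\qquad h_i=1-k\lambda_i,
\]
and set $c_B=0$ when $|B|\ne n$. Colour the labels independently, giving
label $i$ each of the colours $1,\ldots,k$ with probability $\lambda_i$,
and the colour $0$ with probability $h_i$. Let $B_j$ be the class of colour
$j$, and define
\[
 X=\prod_{j=1}^kc_{B_j},\qquad Z=\E X.
\]
Write $z^B=\prod_{i\in B}z_i$. The Cauchy--Binet formula gives
\[
 g(z):=\det\Bigl(\sum_iz_ix_ix_i^\top\Bigr)
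 =\sum_{|B|=n}\det(x_i:i\in B)^2z^B=\sum_{|B|=n}\lambda^Bc_Bz^B.
\]
The square-free monomials of $g^k$ arise from $k$-packings. Hence
\begin{equation}\label{eq:P}
 Z=P(0),\qquad\text{where}\quad P=\prod_{i=1}^m(h_i+\partial_i)\,g^k.
\end{equation}
Moreover, $g(\mathbf1)=1$ and $\partial_ig(\mathbf1)=\lambda_i$, so the
weighted arithmetic--geometric mean inequality gives
\begin{equation}\label{eq:amgm}
 g(z)\ge\prod_iz_i^{\lambda_i}\qquad(z_1,\ldots,z_m>0).
\end{equation}

A real polynomial is \emph{stable} if it is identically zero or does not
vanish when all variables lie in the open upper half-plane. We use the
following standard facts; see \cite{Wagner} or \cite[Section~2.1]{AO}. The
polynomial $g$ is stable. Stability is preserved by products, by giving a
variable a real value, and by the operators $h+\partial_i$ with $h\in\R$. A
nonzero stable polynomial in one variable has only real zeros. Finally, if
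$p$ is nonzero and stable, then $\im(\partial_ip/p)\le0$ whenever all
variables lie in the open upper half-plane.

The next estimate is an instance of the capacity method of
\cite{Gurvits,GL}. We include the argument in our normalisation.

\begin{proposition}\label{prop:average}
We have $Z\ge F^k$.
\end{proposition}

\begin{proof}
Let $0<\lambda\le1/k$, and let $\varphi$ be a stable polynomial in one
variable, of degree at most $k$, with nonnegative coefficients. We claim
that
\begin{equation}\label{eq:univariate}
 (1-k\lambda)\varphi(0)+\varphi'(0)
 \ge(1-\lambda)^{k(1-\lambda)}\inf_{t>0}\frac{\varphi(t)}{t^{k\lambda}}.
\end{equation}
If $\varphi$ is constant, the infimum is zero. Otherwise, replacing
$\varphi(t)$ by $\varphi(t+\delta)\ge\varphi(t)$ and letting
$\delta\downarrow0$, we may assume that $\varphi(0)$ and $\varphi'(0)$ are
positive. Normalise $\varphi(0)=1$ and write $\varphi'(0)=ka$. Factoring
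$\varphi$ and applying the arithmetic--geometric mean inequality gives
$\varphi(t)\le(1+at)^k$ for $t>0$. The choice
$t=\lambda/((1-\lambda)a)$ bounds the right side of \eqref{eq:univariate}
by
\[
 (a/\lambda)^{k\lambda}\le1-k\lambda+ka,
\]
which is the left side.

Starting from $g^k$, apply $h_i+\partial_i$ and then set $z_i=0$, for
$i=1,\ldots,m$ in turn. Each intermediate polynomial is stable, has
nonnegative coefficients, and has degree at most $k$ in each variable.
Thus \eqref{eq:univariate} applies at step $i$, with $\lambda=\lambda_i$,
for all positive values of the remaining variables. We obtain
\[
 Z\ge F^k\inf_{z>0}\frac{g(z)^k}{\prod_iz_i^{k\lambda_i}},
\]
and the infimum is at least one by \eqref{eq:amgm}.
\end{proof}

Let $\nu$ be the probability measure with density $X/Z$ with respect to
the random colouring. Under $\nu$, the sets $B_1,\ldots,B_k$ are disjoint
bases, and $B_0$ is the set of unused labels.

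\section{Balancing the determinants}\label{sec:balance}

\subsection{Exchanges between two complementary bases}

Two selections are \emph{adjacent} if they share exactly $n-1$ labels.
Let $S$ be a set of $2n$ labels. For a family $\cA$ of $n$-subsets of $S$,
let $\partial\cA$ consist of the $n$-subsets of $S$ that are outside $\cA$
and adjacent to a member of $\cA$.

\begin{lemma}\label{lem:boundary}
If $\cA$ contains no pair $B$, $S\setminus B$, then
\[
 \sum_{B\in\cA}c_Bc_{S\setminus B}
 \le n^2\sum_{B\in\partial\cA}c_Bc_{S\setminus B}.
\]
\end{lemma}

\begin{proof}
For a real function $\phi$ on the $r$-subsets of $S$, define a function on
the $(r-1)$-subsets by
\[
 (D_r\phi)(A)=\sum_{i\in S\setminus A}\phi(A\cup\{i\}),
\]
with $D_0=0$. Put $D=D_n$, and use the counting inner products. Comparing
matrix entries gives the familiar commutation relation
$DD^*=D_{n-1}^*D_{n-1}+2I$. Every nonzero eigenvalue of $D^*D$ is therefore
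at least two, and
\begin{equation}\label{eq:gap}
 \|D\phi\|^2\ge2\operatorname{dist}(\phi,\ker D)^2.
\end{equation}
If $D\phi=0$, then $\sum_{C\supseteq A}\phi(C)=0$ whenever $|A|<n$, as one
sees by summing $D\phi$ over the $(n-1)$-sets containing $A$.
Inclusion--exclusion then gives
\[
 \phi(S\setminus B)
 =\sum_{A\subseteq B}(-1)^{|A|}\sum_{C\supseteq A}\phi(C)
 =(-1)^n\phi(B).
\]
Thus the orthogonal involution $(J\phi)(B)=(-1)^n\phi(S\setminus B)$ fixes
$\ker D$ pointwise.

Consider the $2n\times2n$ matrix with rows $(t_iu_i^\top,u_i^\top)$,
$i\in S$. By Laplace expansion, its determinant has the form
\[
 \Psi(t)=\sum_{|B|=n}\psi(B)t^B,\qquad \psi(B)^2=c_Bc_{S\setminus B}.
\]
Column operations show that adding a common constant to all $t_i$ does not
change $\Psi$. Hence $\sum_i\partial_i\Psi=0$, which is the Pl\"ucker
relation $D\psi=0$.

Take $\phi=\psi\mathbf1_{\cA}$. The hypothesis gives
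$\langle\phi,J\phi\rangle=0$, so the squared distance from $\phi$ to the
fixed space of $J$ is $\|\phi\|^2/2$. By \eqref{eq:gap},
$\|\phi\|^2\le\|D\phi\|^2$. If $(D\phi)(A)\ne0$, then at least one of the
$n+1$ selections in $S$ containing $A$ belongs to $\cA$, and all those
outside $\cA$ belong to $\partial\cA$. Using $D\psi=0$ and
Cauchy--Schwarz,
\[
 (D\phi)(A)^2
 =\Bigl(\sum_{B\in\partial\cA,\ B\supset A}\psi(B)\Bigr)^2
 \le n\sum_{B\in\partial\cA,\ B\supset A}\psi(B)^2.
\]
Each $B$ contains $n$ sets $A$, so summing over $A$ completes the proof.
\end{proof}

\subsection{From two bases to a packing}

Put $K=3k^2n^2$ and $\theta=F/K$. A selection $B$ is \emph{large} if
$c_B\ge\theta$. It is \emph{nearly large} if it is large or adjacent to a
large selection, and \emph{marginal} if it is nearly large but not large.

Lemma~\ref{lem:boundary} acts as an intermediate value theorem: if large
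and non-large bases occur together, then marginal bases occur too. A
marginal basis can be set aside. Its determinant is below $\theta$, so it
takes no more than its share of the product.

\begin{proposition}\label{prop:balance}
With $\nu$-probability at least $K^{-k}$, all of $B_1,\ldots,B_k$ are
nearly large.
\end{proposition}

\begin{proof}
Let $1\le q\le k$, and let $(B_1,\ldots,B_q)$ be any random tuple of
pairwise disjoint subsets of a set of labels, such that the probability of
a tuple depends only on its union. For an event $\mathcal E$, put
$W(\mathcal E)=\E[\mathbf1_{\mathcal E}\prod_{j\le q}c_{B_j}]$. Let $\cG$
be the event that all $q$ sets are nearly large. We prove by induction on
$q$ that
\begin{equation}\label{eq:induction}
 \E\prod_{j\le q}c_{B_j}\le K^{q-1}\bigl(\theta^q+W(\cG)\bigr).
\end{equation}
For $q=1$ this holds because $c_{B_1}<\theta$ outside $\cG$.

Let $q\ge2$, and put $w=W(B_1\text{ is marginal})$. By symmetry, $w$ is
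unchanged if $B_1$ is replaced by another $B_j$. Condition on
$S=B_1\cup B_2$ and on $B_3,\ldots,B_q$. Only $|S|=2n$ contributes to $W$,
and the contribution of $B_1=B$ is then proportional to
$c_Bc_{S\setminus B}$. Let
\[
 \cA=\{B\subset S:\ B\text{ is large and }S\setminus B
      \text{ is not nearly large}\}.
\]
This family contains no complementary pair. If $B'\in\partial\cA$, then
$B'$ is nearly large and $S\setminus B'$ is not large. Since
$B'\notin\cA$, at least one of these two sets is marginal. Applying
Lemma~\ref{lem:boundary} and removing the conditioning gives
\[
 W(B_1\text{ is large},\ B_2\text{ is not nearly large})\le2n^2w.
\]
Hence $W(B_1\text{ is large},\ B_2\text{ is not large})\le(2n^2+1)w$.

Outside $\cG$, either no set is large, in which case the product is less
than $\theta^q$, or there are both a large set and a non-large set. Since
$q(q-1)(2n^2+1)\le K-1$, it follows that
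\begin{equation}\label{eq:step}
 \E\prod_{j\le q}c_{B_j}\le\theta^q+W(\cG)+(K-1)w.
\end{equation}
Given $B_1$, the tuple $(B_2,\ldots,B_q)$ satisfies the induction
hypothesis on the remaining labels. Multiply the resulting inequality by
$c_{B_1}$, and integrate over the event that $B_1$ is marginal. On this
event $c_{B_1}<\theta$ and $B_1$ is nearly large, so
\[
 w\le K^{q-2}\bigl(\theta^q+W(\cG)\bigr).
\]
Substitution in \eqref{eq:step} proves \eqref{eq:induction}.

Apply \eqref{eq:induction} with $q=k$ to the colouring of
Section~\ref{sec:average}. There $W(\cG)=Z\nu(\cG)$, and
$\theta^k\le K^{-k}Z$ by Proposition~\ref{prop:average}. Therefore
$\nu(\cG)\ge K^{1-k}-K^{-k}\ge K^{-k}$.
\end{proof}

\section{The cost of a single exchange}\label{sec:exchange}

A nearly large basis can have a tiny determinant if one of its vectors is
very close to the span of the others. To measure this, for $l\in B_j$ with
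$j\ge1$ and for $i\in[m]$, let $a_{il}$ be the coefficient of $x_l$ in the
expansion of $x_i$ in the basis indexed by $B_j$. Put $a_{il}=0$ if
$l\in B_0$. These are random variables under $\nu$, and we shall bound
their second moments. Throughout this section,
$\lambda_i\le(1-\eps)/k$ with $0<\eps<1$, so that $\eps\le h_i\le1$.

\subsection{Two inequalities for stable polynomials}

The following inequalities are known consequences of the Lorentzian
property of stable polynomials \cite{BH}. We give a direct proof.

\begin{lemma}\label{lem:stable}
Let $N$ be stable with nonnegative coefficients. Write $N_0=N(0)$,
$N_i=\partial_iN(0)$ and $N_{il}=\partial_i\partial_lN(0)$. Then, for all
$i,l\in[m]$,
\[
 N_0N_{ll}\le N_l^2,\qquad N_iN_{ll}\le2N_lN_{il}.
\]
\end{lemma}

\begin{proof}
We may assume that $N\ne0$. By translating all variables by a small
positive number, rescaling, and passing to the limit, we may also assume
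that $N_0=1$. Let $e_1,\ldots,e_m$ be the coordinate vectors. Then
\[
 A(t):=N(te_l)=\prod_{r\ge1}(1+\beta_rt)
\]
for finitely many $\beta_r>0$. With $\beta=\sum_r\beta_r$, we have
$N_l=\beta$ and $N_{ll}=\beta^2-\sum_r\beta_r^2$. This proves the first
inequality.

The second is trivial for $i=l$. For $i\ne l$, put
$C(t)=(\partial_iN)(te_l)$. When $\im t>0$, the polynomial
$s\mapsto N(se_i+te_l)$ has no zero in the open upper half-plane and does
not vanish at $s=0$. Its logarithmic derivative at $0$ therefore satisfies
$\im(C(t)/A(t))\le0$. A real rational function with this property has only
simple poles, with positive residues, and its polynomial part is affine
with nonpositive slope. As $C/A\ge0$ on $(0,\infty)$, that part is a
nonnegative constant. Setting $\beta_0=0$, we obtain
\[
 C(t)=\sum_{r\ge0}b_r\frac{A(t)}{1+\beta_rt},\qquad b_r\ge0.
\]
Thus $N_i=\sum_rb_r$ and $N_{il}=\sum_rb_r(\beta-\beta_r)$. For every
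$r\ge0$,
\[
 N_{ll}\le\beta^2-\beta_r^2\le2\beta(\beta-\beta_r).
\]
Multiply by $b_r$ and sum over $r$.
\end{proof}

\subsection{The price of a label}

With $P$ as in \eqref{eq:P}, define the \emph{price} of label $i$ by
\[
 p_i=\frac{\partial_iP(0)}{Z}\ge0.
\]
It is the relative weight of the packings that would become available if
we had a second copy of $x_i$.

\begin{lemma}\label{lem:prices}
For all $i,l\in[m]$,
\begin{equation}\label{eq:prices}
 \eps\,\E_\nu a_{il}^2\le p_i,\qquad
 p_l\,\E_\nu a_{il}^2\le2p_i,\qquad
 p_l\,\nu(l\in B_0)\le1.
\end{equation}
\end{lemma}

\begin{proof}
Fix $l$, and put $N=\prod_{r\ne l}(h_r+\partial_r)g^k$. This polynomial is
stable with nonnegative coefficients, and $P=(h_l+\partial_l)N$. In the
notation of Lemma~\ref{lem:stable},
\[
 Z=h_lN_0+N_l,\qquad Zp_i=h_lN_i+N_{il},\qquad Z\nu(l\in B_0)=h_lN_0.
\]
Introduce a new label $*$ carrying the vector $x_i$ and a variable $s$.
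This replaces $g(z)$ by $g(z+se_i)$. Taking the coefficient of $s$ shows
that $N_i$ is the sum of
\[
 \prod_{j=1}^k\det(x_r:r\in B_j)^2
 \prod_{r\in[m]\setminus\{l\}\text{ unused}}h_r
\]
over the $k$-packings that use $*$ and avoid $l$. If a packing in the
support of $\nu$ uses $l$, then replacing $l$ by $*$ multiplies its weight
by $a_{il}^2$, by Cramer's rule. This replacement is injective, so
\[
 Z\,\E_\nu a_{il}^2\le N_i.
\]
The first inequality in \eqref{eq:prices} now follows from $h_l\ge\eps$.
For the other two, Lemma~\ref{lem:stable} and $N_l\le Z$ give
\begin{align*}
 Z^2p_l\,\E_\nu a_{il}^2
 &\le N_i(h_lN_l+N_{ll})\le N_l(h_lN_i+2N_{il})\le2Z^2p_i,\\
 Z^2p_l\,\nu(l\in B_0)
 &=h_lN_0(h_lN_l+N_{ll})\le h_lN_l(h_lN_0+N_l)\le Z^2.\qedhere
\end{align*}
\end{proof}

So expensive labels are almost always used, and cheap labels replace them
poorly. The decomposition of the identity limits how often both can
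happen.

\begin{lemma}\label{lem:levels}
If $T,T'\subseteq[m]$ and $p_l>0$ for all $l\in T$, then
\[
 |T|-(1-\eps)|T'|
 \le\Bigl(\sum_{l\in T}\frac1{p_l}\Bigr)
    \Bigl(1+2\sum_{i\notin T'}p_i\Bigr).
\]
\end{lemma}

\begin{proof}
Fix a packing in the support of $\nu$. Let $\Pi_j$ be the orthogonal
projection whose kernel is spanned by the $x_l$ with $l\in B_j\setminus T$.
Its rank is $|B_j\cap T|$. Since $\sum_ix_ix_i^\top=I_n$, the matrix with
columns $x_i$ has operator norm one. Hence
\[
 \|\Pi_jx_i\|^2\le\Bigl\|\sum_{l\in B_j\cap T}a_{il}x_l\Bigr\|^2
 \le\sum_{l\in B_j\cap T}a_{il}^2.
\]
Use this bound for $i\notin T'$, and the bound
$\|\Pi_jx_i\|^2\le\lambda_i$ for $i\in T'$, in the identity
$|B_j\cap T|=\sum_i\|\Pi_jx_i\|^2$. Summing over $j=1,\ldots,k$ yields
\[
 |T|-|T\cap B_0|\le(1-\eps)|T'|+\sum_{i\notin T'}\sum_{l\in T}a_{il}^2.
\]
Take expectations and apply the last two inequalities in
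\eqref{eq:prices}.
\end{proof}

\subsection{An upper bound for all prices}

By Lemma~\ref{lem:levels}, the set of labels above a given price must grow
as that price is lowered. Expansion plays a similar part in bounds for the
ratio of near-perfect to perfect matchings \cite{JV}. We need an estimate
that remains useful when $\eps m$ tends to infinity arbitrarily slowly.

\begin{proposition}\label{prop:prices}
With $L=\log(1+2\eps m)$, every price satisfies
\[
 p_i\le\exp\bigl((6+16L^2)/\eps\bigr).
\]
\end{proposition}

\begin{proof}
Order the labels so that $p_1\ge\cdots\ge p_m$. Put
$\bar p_i=\max(p_i,1)$ for $i\le m$, and $\bar p_i=1$ for $m<i\le2m$.
Writing $\log_+=\max(\log,0)$, define
\[
 \gamma_j=\frac1{\eps m}+\log_+\frac1{\eps j}+\frac{8L}{1+\eps j}
 \quad(1\le j<2m),\qquad \Gamma=\sum_{j<2m}\gamma_j.
\]
Comparison with integrals bounds the sums of the three terms by $2/\eps$,
$1/\eps$ and $8L^2/\eps$. It therefore suffices to show that
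$\log\bar p_1\le2\Gamma$.

Suppose not, and put $y_i=\log\bar p_i+\sum_{j<i}\gamma_j$. Then
$y_1>2\Gamma$, $y_{2m}=\Gamma$, and $y_{j+1}-y_j\le\gamma_j$. The upward
steps of this sequence have total length at most $\Gamma$, so they do not
cover $(y_{2m},y_1)$. Choose a level in this interval that lies in no
upward step and differs from every $y_i$. The sequence crosses this level
exactly once. Thus there is an $s<2m$ such that $y_l>y_i$ whenever
$l\le s<i$, that is,
\begin{equation}\label{eq:cut}
 \frac{\bar p_i}{\bar p_l}<\exp\Bigl(-\sum_{j=l}^{i-1}\gamma_j\Bigr)
 \qquad(1\le l\le s<i\le2m).
\end{equation}
In particular $\bar p_s>1$. Hence $s\le m$, and $\bar p_l=p_l$ for
$l\le s$.

Put $d=\lfloor\eps s/2\rfloor$, and apply Lemma~\ref{lem:levels} with
$T=[s]$ and $T'=[\min(m,s+d)]$. Its left side is at least
$\eps s-d\ge\eps s/2$. Since $2m>\max(m,s+d)$, the term $\bar p_{2m}=1$
absorbs the constant on its right side. We obtain
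\begin{equation}\label{eq:lower}
 \frac{\eps s}{4}\le\sum_{l\le s}\ \sum_{s+d<i\le2m}
 \frac{\bar p_i}{\bar p_l}.
\end{equation}
For $s\le j\le s+d$ we have $1+\eps j\le1+3\eps s/2\le4(d+1)$. Every pair
$(l,i)$ in \eqref{eq:lower} therefore satisfies
\[
 \sum_{j=l}^{i-1}\gamma_j\ge\frac{i-l}{\eps m}+\log\frac1{\eps s}+2L.
\]
At most $t$ of these pairs have $i-l=t$, and
$\sum_{t\ge1}te^{-at}=(2\sinh(a/2))^{-2}\le a^{-2}$ for $a>0$. By
\eqref{eq:cut}, the right side of \eqref{eq:lower} is at most
\[
 \eps s\,e^{-2L}(\eps m)^2
 =\eps s\Bigl(\frac{\eps m}{1+2\eps m}\Bigr)^2<\frac{\eps s}4,
\]
a contradiction.
\end{proof}

\section{Proofs of the main theorems}\label{sec:proof}

\subsection{The lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Discard the labels of weight zero. This preserves $F$ and can only improve
the bound in (ii). Let $\cG$ be the event in
Proposition~\ref{prop:balance}. Then
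\[
 \E[X\mathbf1_{\cG}]=Z\nu(\cG)\ge F^kK^{-k}=\theta^k.
\]
Some packing in $\cG$ therefore has $X\ge\theta^k$, which proves (i).

For (ii), put $Y=\sum_{i,l}a_{il}^2$ and $R=(6+16L^2)/\eps$. By
Lemma~\ref{lem:prices} and Proposition~\ref{prop:prices},
$\E_\nu Y\le m^2e^R/\eps$. As $\nu(\cG)\ge K^{-k}$, some packing in $\cG$
and in the support of $\nu$ satisfies
\[
 Y\le K^km^2e^R/\eps.
\]
Let $B$ be one of its bases. Deleting a unit vector does not decrease a
Gram determinant. Since $B$ is nearly large, there is an $l\in B$ with
$\det\Gram(u_i:i\in B\setminus\{l\})\ge\theta$. If $v$ is a unit normal to
these $n-1$ vectors, then $c_B\ge\theta\langle u_l,v\rangle^2$. On the
other hand, $a_{il}=\langle x_i,v\rangle/\langle x_l,v\rangle$, whence
\[
 Y\ge\sum_ia_{il}^2=\frac1{\lambda_l\langle u_l,v\rangle^2}
 \ge\frac1{\langle u_l,v\rangle^2}.
\]
Consequently,
\[
 c_B\ge\frac\theta Y\ge\frac{F\,\eps\,e^{-R}}{K^{k+1}m^2}.
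\]
Finally, $n=\sum_i\lambda_i\le m/k$ gives $K\le3m^2$, and
$\eps\ge e^{-1/\eps}$. This proves (ii).
\end{proof}

For Proposition~\ref{prop:exact} we use an inequality of Anari and Oveis
Gharan \cite[Theorem~1.1]{AO}, in the following form. Let
$U=\sum_BU_Bz^B$ and $V=\sum_BV_Bz^B$ be multiaffine stable polynomials
with nonnegative coefficients, and let $\lambda\in(0,1)^m$. If both
polynomials are at least $\prod_iz_i^{\lambda_i}$ on the positive orthant,
then
\begin{equation}\label{eq:AO}
 \sum_BU_BV_B\ge\prod_i\lambda_i^{\lambda_i}(1-\lambda_i)^{1-\lambda_i}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Write $\lambda=n/m$ and $h=1-k\lambda$, so that $F=(1-\lambda)^{m-n}$. Put
$X'=\prod_{j<k}c_{B_j}$ and $Z'=\E X'$. It is enough to prove that
\begin{equation}\label{eq:ratio}
 Z\ge FZ'.
\end{equation}
Indeed, \eqref{eq:ratio} gives $\nu(c_{B_k}<F/k)<FZ'/(kZ)\le1/k$. By
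symmetry and a union bound, some packing then has $c_{B_j}\ge F/k$ for all
$j$.

If $k=2$, then $Z'=(1-\lambda)^{m-n}g(\mathbf1)=F$, so \eqref{eq:ratio} is
Proposition~\ref{prop:average}.

In the transitive case, consider the multiaffine polynomial
\[
 U(y)=\frac{\E[X'y^{B_k}]}{Z'}
 =\frac1{Z'}\prod_i(h+\lambda y_i+\partial_{z_i})\,g(z)^{k-1}\Big|_{z=0}.
\]
Since $g$ is homogeneous, replacing every $\partial_{z_i}$ by
$-\partial_{z_i}$ changes at most the sign of this expression. The operator
$h+\lambda y_i-\partial_{z_i}$ preserves stability in $(y,z)$, because
$h+\lambda y_i-\partial_{z_i}p/p$ has positive imaginary part whenever $p$
is nonzero and stable and all variables lie in the open upper half-plane.
Hence $U$ is stable.

The coefficients of $U$ form the law of $B_k$ under the density $X'/Z'$.
Under this density, exactly $m-(k-1)n$ labels avoid the first $k-1$
colours, and each of them receives colour $k$ with probability
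$\lambda/(h+\lambda)=n/(m-(k-1)n)$. Thus $B_k$ has expected size $n$. By
transitivity, it contains each label with probability $\lambda$. As in
\eqref{eq:amgm}, it follows that $U(y)\ge\prod_iy_i^\lambda$ for $y>0$.
Applying \eqref{eq:AO} to $U$ and $g$ gives
\[
 \lambda^n\frac Z{Z'}=\sum_BU_B\lambda^nc_B\ge\lambda^nF,
\]
which is \eqref{eq:ratio}.
\end{proof}

\subsection{Sharpness for equal weights}

Zhang's Haar decompositions have unequal weights, so they need a small
adjustment. Let $m/n\to\alpha>1$, and let $G$ be an $m\times n$ standard
Gaussian matrix with rows $\xi_i^\top$. We use two known facts.

First, $Q=G(G^\top G)^{-1/2}$ is a Haar frame. By
\cite[Lemma~4.1]{Zhang}, its square row submatrices satisfy
\begin{equation}\label{eq:moments}
 \E\det(Q_B)^{2s}=\prod_{\ell=0}^{s-1}
 \frac{(n+2\ell)!\,(m-n+2\ell)!}{(2\ell)!\,(m+2\ell)!}
 \qquad(s=1,2,\ldots).
\end{equation}
Second, T.~Zhang, Cheng and Singer \cite[Lemmas~2.1 and~2.2]{ZCS} proved
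that the weights of Tyler's estimator are asymptotically equal. That is,
there are almost surely $w_1,\ldots,w_m>0$ with
\begin{equation}\label{eq:Tyler}
 w_i\,\xi_i^\top\Sigma^{-1}\xi_i=\frac nm\quad(i\in[m]),
 \qquad\Sigma=\sum_iw_i\xi_i\xi_i^\top,
\end{equation}
and $\kappa:=\max_iw_i/\min_iw_i$ tends to one in probability.

\begin{lemma}\label{lem:sharp}
If $m_n/n\to\alpha>1$, there are equal-weight decompositions with $m_n$
labels for which $\max_Bc_B\le(f_\alpha+o(1))^n$.
\end{lemma}

\begin{proof}
Write $m=m_n$. By \eqref{eq:Tyler}, the vectors
$u_i=\sqrt{mw_i/n}\,\Sigma^{-1/2}\xi_i$ have unit length and form an
equal-weight decomposition. Since $\Sigma\succeq(\min_iw_i)G^\top G$,
\[
 c_B=\Bigl(\frac mn\Bigr)^n\frac{w^B\det(G_B)^2}{\det\Sigma}
 \le\Bigl(\frac{\kappa m}n\Bigr)^n\det(Q_B)^2.
\]
The factor indexed by $\ell$ in \eqref{eq:moments} is at most
$\binom mn^{-1}(n+1)^{2\ell}$. Summing over selections gives
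\[
 \E\max_B\det(Q_B)^{2s}\le\binom mn^{1-s}(n+1)^{s^2}.
\]
Take $s=\lceil\sqrt n\,\rceil$. By Markov's inequality, with probability at
least $1/2$,
\[
 \binom mn\max_B\det(Q_B)^2\le2^{(m+1)/s}(n+1)^s=e^{o(n)}.
\]
As $\kappa\to1$ in probability, some outcome satisfies
$\max_Bc_B\le e^{o(n)}L_{m,n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Lemma~\ref{lem:sharp}. For the lower bound, put
$r_n=m_n-kn$ and $\eps=r_n/m_n$. The common weight $n/m_n$ equals
$(1-\eps)/k$, so Theorem~\ref{thm:finite}(ii) gives, for large $n$,
\[
 \frac1n\log\cD_k(m_n,n)\ge\log f_{m_n/n}
 -\frac{(k+2)\log(3m_n^2)}n
 -\frac{m_n}n\cdot\frac{7+16\log^2(1+2r_n)}{r_n}.
\]
Both error terms tend to zero because $r_n\to\infty$. For $k=2$ and
$m_n\ge2n$, Proposition~\ref{prop:exact} gives
$\cD_2(m_n,n)\ge f_{m_n/n}^{\,n}/2$ directly.
\end{proof}

\section{Packings with arbitrarily many bases}\label{sec:all}

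The loss in Theorem~\ref{thm:finite}(ii) grows with $m$ and $k$. We reduce
$m$ by changing the weights, and reduce $k$ by dividing the labels into
groups. The second step uses the matrix Chernoff inequality
\cite[Theorem~1.1]{Tropp}: if $A$ is a sum of independent positive
semidefinite $n\times n$ matrices, each of norm at most $\rho$, and
$\E A=I_n$, then
\begin{equation}\label{eq:Chernoff}
 \mathbb P\{\|A-I_n\|>\eta\}\le2n\,e^{-\eta^2/(3\rho)}\qquad(0<\eta<1).
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
The case $k=1$ is the Dvoretzky--Rogers lemma. Suppose next that
$2\le k\le4\sqrt n$. Replace the weights by a vertex of the polytope
\[
 \Bigl\{\lambda\in[0,(1-\eps)/k]^m:\ \sum_i\lambda_iu_iu_i^\top=I_n\Bigr\}.
\]
At a vertex, at most $\binom{n+1}2$ coordinates lie strictly between their
bounds. At most $kn/(1-\eps)$ attain the upper bound, because the
coordinates sum to $n$. Hence only $O_\eps(n^2)$ labels have positive
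weight. Theorem~\ref{thm:finite}(ii), applied to these labels, yields a
$k$-packing with
\begin{equation}\label{eq:small-k}
 c_{B_j}\ge\exp\bigl(-n-O_\eps(\sqrt n\log n)\bigr)\qquad(1\le j\le k).
\end{equation}

Now let $k>4\sqrt n$. Put $q=\lfloor k/\sqrt n\rfloor$ and
$\eta=n^{-1/8}$, so that $\sqrt n\le k/q\le2\sqrt n$. Assign the labels
independently and uniformly to $q$ groups. For a group $S$, put
$A=q\sum_{i\in S}\lambda_iu_iu_i^\top$. By \eqref{eq:Chernoff} with
$\rho=n^{-1/2}$, the inequality $\|A-I_n\|\le\eta$ fails with probability
at most $\eta$ when $n$ is large. In some assignment it therefore holds
for at least $(1-\eta)q$ groups. Each such group carries the unit
decomposition
\[
 u_i'=\frac{A^{-1/2}u_i}{\|A^{-1/2}u_i\|},\qquad
 \lambda_i'=q\lambda_i\|A^{-1/2}u_i\|^2\qquad(i\in S).
\]
Let $k'=\lceil k/((1-\eta)q)\rceil$. For large $n$, uniformly in $k$, we
have $2\le k'\le4\sqrt n$ and
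\[
 k'\lambda_i'\le(1-\eps)\frac{1+n^{-1/2}}{(1-\eta)^2}\le1-\frac\eps2.
\]
By the case already treated, the group contains a $k'$-packing whose Gram
determinants $c_B'$, computed from the $u_i'$, satisfy
\eqref{eq:small-k}. For the original vectors,
\[
 c_B=c_B'\det A\prod_{i\in B}\|A^{-1/2}u_i\|^2
 \ge c_B'\Bigl(\frac{1-\eta}{1+\eta}\Bigr)^n\ge e^{-n-o(n)},
\]
again uniformly in $k$. Together the groups supply at least
$(1-\eta)qk'\ge k$ disjoint selections. This proves the first assertion.

Finally, let $b>e^{-1}$. By \cite[Corollary~1.2]{Zhang}, every large
dimension has a decomposition with $\max_Bc_B<b^n$. Dividing each weight
among sufficiently many copies of its vector makes all weights at most
$(1-\eps)/k$ and leaves this maximum unchanged.
\end{proof}

\end{document}
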